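# Learning Personalized Preferences from Sparse Comparisons: Low Rank Alone Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a recommender system that observes random pairwise comparisons made by users whose utilities form a matrix of rank $r$. Efficient methods for this problem assume a known, smooth link function and bounded utilities, and often incoherence and good conditioning as well. We show that none of these assumptions is needed to learn preferences. The utility matrix may be any real matrix of rank $r$, and each user may follow a different, unknown, possibly deterministic choice rule that is monotone in utility. With $n$ users and items, our algorithm takes $n\cdot\mathrm{poly}(r/\varepsilon)$ binary comparisons. It returns $r$-dimensional features whose prediction error is within $\varepsilon$ of optimal, along with estimates of the choice probabilities. It needs no warm start and runs in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(n)$. In this generality, earlier approaches require either time exponential in $n$ or a sample size exponential in $r$. The same guarantee holds for completing matrices of low sign-rank or low monotone rank. We also show that polynomial running time in $1/\varepsilon$ is impossible unless $\mathrm{NP}=\mathrm{RP}$, and that low-degree methods need a sample size superlinear in $r$.

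## 1 Introduction

Collaborative filtering rests on the premise that tastes are low-dimensional. Users and items have feature vectors in $\mathbb R^r$, and the inner product of two such vectors is a utility. When feedback arrives as pairwise comparisons, the central question is whether this premise lets a system learn everyone's preferences efficiently from a few comparisons per user.

Sankagiri, Etesami and Grossglauser (2025) give a positive answer under further conditions. They prove that projected gradient descent recovers the features from $O(nr^2\log n)$ observations, given a warm start and exact choice probabilities in place of binary outcomes. Other works allow binary outcomes and replace the warm start by a convex program (Negahban et al., 2018; Li, Simchi-Levi and Sun, 2026).

These guarantees use much more than low rank. All users must share one known, smooth link function, and the utilities must stay in the range where that link has appreciable slope. For the logistic link, the sample size of Sankagiri et al. grows exponentially with the largest utility. It also grows with the incoherence and the condition number. A user who always picks the item she prefers is not covered at all.

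Without these conditions, two routes are known. One can search all sign patterns of rank-$r$ matrices for the best fit. This needs about $nr$ observations but time exponential in $nr$. Alternatively, one can approximate the users by finitely many types and apply a spectral method. This takes polynomial time, but the resulting bound is $(1/\varepsilon)^{O(r)}$ observations per user. It was therefore unclear whether efficient learning from sparse data is possible because of low rank or because of the assumptions that accompany it.

We prove that low rank is enough (Theorem 4.1). For every rank-$r$ utility matrix and every collection of monotone choice rules, $\mathrm{poly}(r/\varepsilon)$ random comparisons per user and item suffice. The running time is a fixed polynomial in $n$ times a factor depending only on $r/\varepsilon$. There is no $\log n$ factor in the sample size, and no dependence on incoherence, conditioning, dynamic range, margins or bit complexity.

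This is a result about what is possible, and the algorithm is not practical. Its exponents are large, and its running time is polynomial in $n$ only for $r/\varepsilon\le(\log n)^c$, where $c>0$ is an absolute constant. When the classical assumptions hold, the works above give better rates. Section 6 examines how much of this cost is inherent.

## 2 Related Work

### 2.1 On Matrix Completion

For incoherent matrices, nonconvex methods now attain sample sizes nearly linear in the rank (Cai, Lu and You, 2026). Kelner et al. (2023) complete most of a low-rank matrix without incoherence when the entries themselves are observed. For binary observations, the theory uses a known link and bounded entries (Davenport et al., 2014; see also Cui and Xu, 2026). Ganti, Balzano and Willett (2015) allow an unknown link, provided it is Lipschitz and common to all entries.

Srebro, Alon and Jaakkola (2004) bound the sample complexity of sign prediction using rank alone, without an efficient algorithm. The spectral route mentioned above combines the packing bound of Haussler (1995) with singular value thresholding (Chatterjee, 2015). For general block models, polynomial dependence on the number of types appears unavoidable (Luo and Gao, 2024). An improvement must therefore use the geometry of the types.

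### 2.2 On Learning From Comparisons

Park et al. (2015) and Negahban et al. (2018) analyze nuclear-norm methods for personalized comparisons. Fan, Kwon and Zhu (2025) and Li, Simchi-Levi and Sun (2026) obtain entrywise guarantees with a known link and bounded scores. Katz-Samuels and Scott (2018) allow user-specific monotone distortions of ratings, but their nearest-neighbor method relies on users having many rated items in common.

For a single ranking, the standard link-free model is strong stochastic transitivity (Shah et al., 2017). We assume it for each user separately. Our reduction to average winning probabilities follows the single-user analysis of Chatterjee and Mukherjee (2019).

### 2.3 Our Technical Contributions

Forster (2002) showed that a sign matrix of low sign-rank has a large singular value. This gives a small advantage over guessing. To reach small error, one needs a signal to remain after everything already learned has been subtracted, and the residual need not have low sign-rank.

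Our main new tool, Lemma 5.5, supplies this signal. Suppose we hold independent beliefs about the type of every user and item. Draw two independent configurations from these beliefs and multiply their residual matrices entrywise. Unless the beliefs already determine most entries, the product correlates with a bounded rank-one matrix at level $\mathrm{poly}(\varepsilon/r)$, *regardless of the number of types*. The algorithm lets the data play the role of one of the two configurations.

Several ingredients come from earlier work. The intuition is the instability of uninformative fixed points of belief propagation (Decelle et al., 2011). We use the reweighting lemma of Cohen et al. (2015), a relative of outlier removal (Blum et al., 1998). Our updates combine boosting against tests (Trevisan, Tulsiani and Vadhan, 2009) with guessing the labels of sampled vertices (Arora, Karger and Karpinski, 1999). Like Guédon and Vershynin (2016), we handle sparse data through Grothendieck's inequality.

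## 3 Model

### 3.1 The Data Generation Process

There are $n_1$ users and $n_2$ items, and $n=n_1+n_2$. The utility matrix $X^*=(x^*_{ui})$ is any real matrix of rank at most $r$. User $u$ picks item $i$ over item $j$ with probability $P_u(i,j)$. We assume only that
$$P_u(i,j)+P_u(j,i)=1,\qquad x^*_{ui}\ge x^*_{ui'}\ \Longrightarrow\ P_u(i,j)\ge P_u(i',j)\ \text{ for all }j. \tag{1}$$
This covers $P_u(i,j)=g_u(x^*_{ui}-x^*_{uj})$ for any nondecreasing links with $g_u(-t)=1-g_u(t)$, including step functions. The learner does not know the $P_u$.

The dataset has $m$ independent observations $(u_k,i_k,j_k,w_k)$. In each, $u\sim\mu$ and $i,j\sim\nu$ are independent, and $w$ is Bernoulli with mean $P_u(i,j)$. The distributions $\mu,\nu$ are arbitrary and known, given as rationals of $\mathrm{poly}(n)$ bits.

Sankagiri et al. sample uniformly among distinct pairs. Their design reduces to ours: with probability $1/n_2$, replace an observation by a comparison of $i$ with itself, decided by a fair coin.

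### 3.2 Notation

We write $\mathbb E_{ui}$ for the average over $u\sim\mu$ and $i\sim\nu$, and set $\|M\|_1=\mathbb E_{ui}|M_{ui}|$ and $\|M\|_2^2=\mathbb E_{ui}M_{ui}^2$. The letter $C$ denotes a sufficiently large absolute constant, and $\mathrm{poly}$ denotes a polynomial of absolute degree.

A matrix $F:\mathcal A\times\mathcal B\to[0,1]$ on finite index sets is **$r$-monotone** if
$$F(a,b)=f_a(\langle U_a,V_b\rangle)$$
for some *features* $U_a,V_b\in\mathbb R^r$ and nondecreasing functions $f_a$. A distribution in place of an argument denotes an average, as in $F(\pi,\rho)=\mathbb E_{a\sim\pi,b\sim\rho}F(a,b)$.

Let $\|N\|_{\infty\to1}$ be the maximum of $s^TNs'$ over vectors with entries in $[-1,1]$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for a rational matrix $N$, returns sign vectors $(s,s')=\mathsf{AN}(N)$ with
$$s^TNs'\ge c_0\|N\|_{\infty\to1}. \tag{2}$$
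Here $c_0\in(0,1]$ is an absolute constant, which we take to be rational.

### 3.3 The Loss Function

We evaluate a utility matrix $X$ by
$$\mathcal L(X)=\mathbb E_{uij}\Big[|2P_u(i,j)-1|\cdot\mathbf 1\{(x_{ui}-x_{uj})(x^*_{ui}-x^*_{uj})\le0\}\Big].$$
If we predict a new comparison from $X$, our error probability exceeds the best possible one by at most $\mathcal L(X)$. For deterministic users, $\mathcal L$ is the probability of misordering a pair, that is, the average Kendall distance.

### 3.4 Important Parameters

For a target accuracy $\varepsilon$, set
$$\eta=\frac1{\lceil42/\varepsilon\rceil},\qquad \gamma=\frac{\eta^8}{16(r+1)^4},\qquad \beta=\frac{c_0^2\gamma}{12}.$$
Lemma 5.1 provides a family $\mathcal F$ of $r$-monotone matrices, called *tables*, each with at most $K$ rows and $K$ columns. Both $|\mathcal F|$ and $K$ are $2^{\mathrm{poly}(r/\varepsilon)}$. Finally, set
$$T=\lfloor512\beta^{-2}\log K\rfloor+1,\qquad \varpi=\frac{\gamma\beta}{192K}.$$

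### 3.5 Symmetries in the Problem

Condition (1) involves only the order of the entries within each row of $X^*$. Two matrices that induce the same rankings are therefore indistinguishable. This is why we recover rankings and choice probabilities, and do not measure distance to the true features.

## 4 Algorithm and Result

The algorithm ignores the second item of each comparison. What remains is a noisy observation of an entry of
$$M^*_{ui}=\mathbb E_{j\sim\nu}P_u(i,j), \tag{3}$$
and $M^*$ is $r$-monotone by (1).

Each trial guesses a table, whose rows are user types and whose columns are item types. It keeps a distribution over types, called a *belief*, for every user and item. In each round it draws a configuration from the beliefs, called the *replica*. It then builds three tests and updates the beliefs against one of them.

**Algorithm 1.** Run $\lceil2|\mathcal F|\varpi^{-T}\log(2/\delta)\rceil$ independent trials on the same data. In each trial, choose $F:\mathcal A\times\mathcal B\to[0,1]$ uniformly from $\mathcal F$. Start with uniform beliefs $\pi_u$ on $\mathcal A$ and $\rho_i$ on $\mathcal B$, and repeat the following round $T$ times.

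1. **Draw a replica.** Put $p_{ui}=F(\pi_u,\rho_i)$ and $d_{ui}(a,b)=F(a,b)-p_{ui}$. Draw all $a'_u\sim\pi_u$ and $b'_i\sim\rho_i$ independently. Record the candidate matrix $F'_{ui}=F(a'_u,b'_i)$, and put $\tau_{ui}=F'_{ui}-p_{ui}$.

2. **Find correlations.** Form the matrices
$$N_{(u,a),(i,b)}=\mu_u\pi_u(a)\,\nu_i\rho_i(b)\,\tau_{ui}d_{ui}(a,b),\qquad \widehat N_{ui}=\frac1m\sum_{k:(u_k,i_k)=(u,i)}\tau_{ui}(w_k-p_{ui}).$$
Compute $(\phi,\psi)=\mathsf{AN}(N)$ and $(s,s')=\mathsf{AN}(\widehat N)$.

3. **Choose a test.** Let $h$ be uniform among $\pm h^{(1)},\pm h^{(2)},\pm h^{(3)}$, where
$$h^{(1)}_{ui}=|d_{ui}|,\qquad h^{(2)}_{ui}(a,b)=\tau_{ui}d_{ui}(a,b)\phi_u(a)\psi_i(b),\qquad h^{(3)}_{ui}=\tau_{ui}d_{ui}\,s_us'_i.$$

4. **Update one side,** chosen by a fair coin.
   - *Users.* Draw one $j\sim\nu$ and one uniform $b\in\mathcal B$. For all $u,a$, multiply $\pi_u(a)$ by $1+\beta g_u(a)/32$, where $g_u(a)=h_{uj}(a,b)-h_{uj}(\pi_u,b)$.
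   - *Items.* For all $i,b$, multiply $\rho_i(b)$ by $1+\beta g_i(b)/32$, where $g_i(b)=\mathbb E_u[h_{ui}(\pi_u,b)-h_{ui}(\pi_u,\rho_i)]$.

Return the recorded candidate $\widehat M$ that minimizes $\sum_k(w_k-\widehat M_{u_ki_k})^2$, together with the features $(\widehat U,\widehat V)$ it inherits from its table.

Our main result is the following.

**Theorem 4.1.** *Let $r\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Suppose the data follow Section 3.1 and*
$$m\ge Cr^8\varepsilon^{-32}\big(nr\log(r/\varepsilon)+\log(1/\delta)\big).$$
*In time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(m)$, one can compute features $\widehat U\in\mathbb R^{n_1\times r}$, $\widehat V\in\mathbb R^{n_2\times r}$ and probabilities $\widehat P_u(i,j)$ such that, with probability at least $1-\delta$,*
$$\mathcal L(\widehat U\widehat V^T)\le\varepsilon\qquad\text{and}\qquad\mathbb E_{uij}|\widehat P_u(i,j)-P_u(i,j)|\le\varepsilon.$$

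It follows from a completion theorem of independent interest.

**Theorem 4.2.** *Let $r,\varepsilon,\delta$ be as above, and let $M^*$ be any $r$-monotone $n_1\times n_2$ matrix. Suppose we observe $m$ independent triples $(u,i,w)$ with $(u,i)\sim\mu\otimes\nu$, $w\in\{0,1\}$ and $\mathbb E[w\mid u,i]=M^*_{ui}$, where*
$$m\ge Cr^8\varepsilon^{-16}\big(nr\log(r/\varepsilon)+\log(1/\delta)\big).$$
*Then Algorithm 1 runs in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(m)$ and returns an $r$-monotone matrix $\widehat M$. With probability at least $1-\delta$, it satisfies $\|\widehat M-M^*\|_2^2\le\varepsilon$.*

The features are returned as real algebraic numbers. Three special cases are worth noting.

- Taking $M^*_{ui}=\mathbf 1\{x^*_{ui}>0\}$ gives completion of arbitrary matrices of sign-rank $r$, with no margin assumption.
- Ratings in $[0,1]$ can be randomly rounded to bits. Theorem 4.2 therefore covers ratings that each user distorts by her own unknown monotone function.
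- Squared distances between points of $\mathbb R^d$ form a matrix of rank at most $d+2$. Theorem 4.1 therefore predicts the triplet comparisons of any such point set from $n\cdot\mathrm{poly}(d/\varepsilon)$ random triplets.

## 5 Proof Outline

We first reduce to finitely many types and isolate the one property of the sample that we use.

**Lemma 5.1.** *In time $2^{\mathrm{poly}(r/\beta)}$ one can construct a family $\mathcal F$ of $r$-monotone tables with their features, each having at most $K=2^{\mathrm{poly}(r/\beta)}$ rows and columns, with the following property. For every $r$-monotone $M^*$ and all $\mu,\nu$, there are $F\in\mathcal F$ and types $a^*_u,b^*_i$ such that $F^*_{ui}=F(a^*_u,b^*_i)$ satisfies $\|F^*-M^*\|_1\le\beta$.*

Let $\mathcal M$ be the convex hull of the $r$-monotone $n_1\times n_2$ matrices. It contains the all-ones matrix, every candidate $F'$, and every matrix $p=\mathbb EF'$ formed by the algorithm.

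**Lemma 5.2.** *Under the hypotheses of Theorem 4.2, the following holds with probability at least $1-\delta/2$. For all $M,M'\in\mathcal M$ and all vectors $s,s'$ with entries in $[-1,1]$, the sample means of*
$$M_{ui}M'_{ui}s_us'_i\qquad\text{and}\qquad w\,M_{ui}M'_{ui}s_us'_i$$
*are within $\beta/4$ of their expectations.*

Call such a sample *regular*. Because the statement is uniform, all rounds and trials can share one sample.

Fix a regular sample, and consider a trial that has chosen the table of Lemma 5.1. Define the *spread* of the beliefs and the *gap* of a test by
$$\mathrm{spr}=\mathbb E_{ui}\,\mathbb E_{a\sim\pi_u,b\sim\rho_i}|d_{ui}(a,b)|,\qquad \Gamma(h)=\mathbb E_{ui}\big[h_{ui}(a^*_u,b^*_i)-h_{ui}(\pi_u,\rho_i)\big].$$
The beliefs are **settled** if $\mathrm{spr}\le9\eta$ and $\|F^*-p\|_1\le10\eta$. A replica drawn from settled beliefs is close to $M^*$ in expectation. We measure progress by the potential
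$$\Xi=\mathbb E_u\log\frac1{\pi_u(a^*_u)}+\mathbb E_i\log\frac1{\rho_i(b^*_i)},$$
which is nonnegative and initially at most $2\log K$.

**Lemma 5.3.** *If the beliefs are not settled, then with probability at least $\gamma/2$ over the replica, one of the three tests satisfies $|\Gamma(h)|\ge\beta$.*

**Lemma 5.4.** *If $h$ takes values in $[-1,1]$ and $\Gamma(h)\ge\beta$, then Step 4 decreases $\Xi$ by at least $\beta^2/256$ with probability at least $\beta/(16K)$.*

Together these lemmas show that the beliefs settle within $T$ rounds, with a probability bounded below independently of $n$.

**Showing that some test has a gap.** Lemma 5.3 rests on the following structural fact.

**Lemma 5.5.** *Let $F:\mathcal A\times\mathcal B\to[0,1]$ be $r$-monotone. One can assign a kernel $\kappa_\pi:\mathcal A^2\to[-1,1]$ to each distribution $\pi$ on $\mathcal A$, and a kernel $\kappa'_\rho:\mathcal B^2\to[-1,1]$ to each distribution $\rho$ on $\mathcal B$, so that the following holds for all pairs $(\pi,\rho)$. Let $d=F-F(\pi,\rho)$, and let $a,a'\sim\pi$ and $b,b'\sim\rho$ be independent. Then*
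$$\mathbb E\big[d(a,b)\,d(a',b')\,\kappa_\pi(a,a')\,\kappa'_\rho(b,b')\big]\ \ge\ \frac{\eta^7}{16(r+1)^4}\,\mathbf 1\{\mathbb E|d(a,b)|\ge8\eta\}.$$

It is essential that $\kappa_\pi$ does not depend on $\rho$, and conversely. A user can then use one kernel against all items, so the weak signals from her different observations add up.

**Returning to comparisons.** The last lemma converts an estimate of (3) into rankings and choice probabilities.

**Lemma 5.6.** *Let $M^*$ be given by (3). Suppose $\widehat M$ is $r$-monotone with features $(\widehat U,\widehat V)$, and $\|\widehat M-M^*\|_1\le\alpha$. Then $\mathcal L(\widehat U\widehat V^T)\le16\alpha$.*

*Moreover, partition the triples $(u,i,j)$ into cells according to $(u,\lfloor\widehat M_{ui}/\alpha\rfloor,\lfloor\widehat M_{uj}/\alpha\rfloor)$. The conditional mean $\overline P$ of $P$ on these cells satisfies $\mathbb E_{uij}|\overline P-P|\le6\alpha$.*

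## 6 Limits on Efficient Learning

The running time in Theorem 4.1 cannot be made polynomial in all parameters.

**Proposition 6.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ can, on all rank-two instances and with probability $2/3$, output two-dimensional features with loss at most $\varepsilon$. Here the output may use any representation that allows its utilities to be compared in polynomial time.*

Sankagiri et al. ask for sample sizes linear in the rank. Exhaustive search attains this up to logarithms. The next result is evidence, in the low-degree framework (Kunisky, Wein and Bandeira, 2019), that efficient algorithms cannot do so once the link is unrestricted.

**Proposition 6.2.** *Fix $r=3^\ell$ and let $n\to\infty$ through multiples of three. There is a distribution on instances of Section 3.1, with uniform sampling, in which the optimal prediction is correct with probability $5/8$ and the following holds.*

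*Let $m\le nr^{\log_34}$. Let $f$ be any polynomial of degree $o(n)$ in $w_1,\dots,w_m$, whose coefficients may depend arbitrarily on the sampled triples. Then, for large $n$,*
$$|\mathbb E_1f|\le C_r(\mathbb E_0f^2)^{1/2}.$$
*Here $\mathbb E_1$ refers to this model, $\mathbb E_0$ refers to fair-coin outcomes, and $C_r$ depends only on $r$.*

A learner with loss $1/16$ would distinguish the two models on held-out data. By contrast, no such polynomial separates their means by a growing number of null standard deviations. Since $\log_34>1.26$, the best exponent of $r$ for efficient learning appears to exceed one. Theorem 4.1 shows that it is finite.

## 7 Conclusion

Low rank and monotone choice behavior suffice to learn personalized preferences from polynomially many random comparisons per user, in time polynomial in the population size for each fixed rank and accuracy. We have not determined the optimal exponents. We also do not know whether a learner that need not output rank-$r$ features can run in time polynomial in $r$ with a comparable sample size.

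## Appendix A: Helper Lemmas

### A.1 Nets and Sign Patterns

Besides (2) and standard concentration inequalities, the upper bounds use three published facts.

**Nets** (Haussler and Welzl, 1987). For every finitely supported distribution on $\mathbb R^{r+1}$ and every $L\ge2$, there are $Q=O(rL\log(rL))$ points with the following property. Any two sets of the form $\{y:\langle v,y\rangle>0\}$ that agree on these points differ on probability mass at most $1/L$. This is the $\varepsilon$-net theorem for symmetric differences of halfspaces, which have VC dimension $O(r)$.

**Counting sign patterns** (Warren, 1968; Basu, Pollack and Roy, 2006, Chapter 7). Any $m$ quadratic polynomials in $D\le m$ real variables take at most $(Cm/D)^D$ sign patterns in $\{-,0,+\}^m$.

**Listing sign patterns** (Basu, Pollack and Roy, 2006, Chapter 13). Given $k$ integer polynomials of degree at most $\Delta\ge2$ in $D$ variables, one can list their realizable sign patterns, with a real algebraic point for each. The time is $(k\Delta)^{O(D)}$ times a polynomial in the coefficient length.

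### A.2 Reweighting

The next lemma is a form of the coherence-reducing reweighting of Cohen et al. (2015). We include a proof.

**Lemma A.1.** *Let $\pi$ be a distribution on a finite set $\mathcal A$, let $v_a\in\mathbb R^{r+1}$ for $a\in\mathcal A$, and put $\Lambda=(r+1)/\eta$. There are weights $\omega_a\in[0,1]$ with $\mathbb E_\pi\omega_a\ge1-\eta$, and vectors $\Phi(a)$ with $\|\Phi(a)\|^2\le\Lambda$, such that*
$$\omega_av_a=\Sigma^{1/2}\Phi(a)\ \text{ for all }a,\qquad\text{where }\Sigma=\mathbb E_\pi[\omega_a^2v_av_a^T].$$

*Proof.* Write $\Sigma_\omega$ for the matrix $\Sigma$ associated with weights $\omega$. For $\lambda>0$, consider all $\omega\in[0,1]^{\mathcal A}$ satisfying
$$\omega_a^2\,v_a^T(\Sigma_\omega+\lambda I)^{-1}v_a\le\Lambda\quad\text{for all }a. \tag{4}$$
This set is compact and contains zero. Choose a member that maximizes $\sum_a\omega_a$.

Increasing one weight increases $\Sigma_\omega$, so it preserves the constraints of all other indices. Hence (4) is an equality whenever $\omega_a<1$. Averaging over $a$ gives
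$$\Lambda\,\pi\{a:\omega_a<1\}\le\operatorname{tr}\big(\Sigma_\omega(\Sigma_\omega+\lambda I)^{-1}\big)\le r+1,$$
so $\mathbb E\omega_a\ge1-\eta$.

Condition (4) is equivalent to $\omega_a^2v_av_a^T\preceq\Lambda(\Sigma_\omega+\lambda I)$. A limit point of the weights as $\lambda\to0$ therefore satisfies $\mathbb E\omega_a\ge1-\eta$ and $\omega_a^2v_av_a^T\preceq\Lambda\Sigma$. In particular, $\omega_av_a$ lies in the range of $\Sigma$. Take $\Phi(a)=(\Sigma^{1/2})^\dagger\omega_av_a$. ∎

## Appendix B: Initial Lemmas

### B.1 Proof of Lemma 5.1

Let $L=\lceil3/\beta\rceil$. For $\xi=(U,\theta_1,\dots,\theta_L)\in\mathbb R^{r+L}$ and $\zeta=(V,t)\in\mathbb R^{r+1}$, define
$$\xi^l=(U,-\theta_l),\qquad W(\xi,\zeta)=\frac1L\sum_{l=1}^L\mathbf 1\{\langle\xi^l,\zeta\rangle>0\}.$$
Positive rescaling of either argument leaves $W$ unchanged. On finite sets of arguments with $t>0$, the matrix $W$ is $r$-monotone with features $U$ and $V/t$.

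Let $U_u,V_i$ be features of $M^*$, and put $\zeta_i=(V_i,1)$. By monotonicity, we can extend $U_u$ to a vector $\xi_u$ such that $\langle\xi_u^l,\zeta_i\rangle>0$ exactly when $M^*_{ui}\ge l/L$. Then $|W(\xi_u,\zeta_i)-M^*_{ui}|\le1/L$.

*Replacing the users.* Take a net $y_1,\dots,y_Q$ for the law of $\zeta_i$. For each $u$, consider the following system in $\xi$, with one constraint for each $l\le L$ and $k\le Q$:
$$\langle\xi^l,y_k\rangle\ge1\ \text{ if }\langle\xi_u^l,y_k\rangle>0,\qquad \langle\xi^l,y_k\rangle\le0\ \text{ otherwise}. \tag{5}$$
A large multiple of $\xi_u$ is feasible. By the net property, replacing each $\xi_u$ by any solution $\tilde\xi_u$ changes $W$ by at most $1/L$ in $\|\cdot\|_1$.

*Replacing the items.* Next take a net $y'_1,\dots,y'_Q$ for the law of $\tilde\xi_u^l$, with $u\sim\mu$ and $l$ uniform. For each $i$, consider the system in $\zeta=(V,t)$ given by
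$$t\ge1,\qquad\langle y'_k,\zeta\rangle\ge1\ \text{ if }\langle y'_k,\zeta_i\rangle>0,\qquad\langle y'_k,\zeta\rangle\le0\ \text{ otherwise}. \tag{6}$$
A large multiple of $\zeta_i$ is feasible, and any solutions $\tilde\zeta_i$ change $W$ by at most a further $1/L$. The total error is at most $3/L\le\beta$.

*Choosing the solutions.* A minimal face of a nonempty polyhedron is an affine space, defined by turning some linearly independent constraints into equations. Add equations that set suitable coordinates to zero. This shows that each of (5) and (6) has a solution $A^{-1}e$, where $e$ is a $0/1$ vector and each row of the invertible matrix $A$ is a constraint row or a coordinate row. For $\tilde\xi_u$ and $\tilde\zeta_i$, we use the positive multiples
$$\det(A)\operatorname{adj}(A)\,e=\det(A)^2A^{-1}e. \tag{7}$$

Let $\mathcal A$ and $\mathcal B_0$ be the sets of all formal choices of row indices and right-hand sides for (5) and (6), respectively. Each has at most
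$$K=\big(2(QL+r+L)\big)^{r+L}$$
elements. Let $\mathbf y\in\mathbb R^{2Q(r+1)}$ collect the coordinates of both nets. For each formal choice, the left side of (7) defines a vector $\xi_a(\mathbf y)$ or $\zeta_b(\mathbf y)$ of integer polynomials of degree at most $2(r+L)$.

*Listing the tables.* For arbitrary real $\mathbf y$, define $F_{\mathbf y}(a,b)=W(\xi_a(\mathbf y),\zeta_b(\mathbf y))$, keeping only the columns $b$ for which the last coordinate of $\zeta_b(\mathbf y)$ is positive. Every such table is $r$-monotone, and we have shown that one of them approximates $M^*$ as required.

The table $F_{\mathbf y}$ is determined by the signs of at most $K^2L+K$ polynomials of degree at most $4(r+L)$ in $2Q(r+1)$ variables. These polynomials depend only on $r$ and $L$. Listing their sign patterns produces all the tables, with features, in time $2^{\mathrm{poly}(r/\beta)}$. ∎

### B.2 Proof of Lemma 5.2

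Let $\mathcal S$ be the set of matrices $S_{ui}=\mathbf 1\{\langle U_u,V_i\rangle>\theta_u\}$ with $U_u,V_i\in\mathbb R^r$ and $\theta_u\in\mathbb R$. An $r$-monotone matrix satisfies $M=\int_0^1\mathbf 1\{M>t\}\,dt$, and each integrand lies in $\mathcal S$. Thus $\mathcal M\subseteq\operatorname{conv}\mathcal S$. By multilinearity, it suffices to treat $M,M'\in\mathcal S$ and sign vectors $s,s'$.

Put $D=n(r+1)$. On any $m$ entries, $\mathcal S$ has at most $(Cm/D)^D$ restrictions. The functions in the lemma therefore have at most $2^{n+1}(Cm/D)^{2D}$ restrictions to any sample, and they take values in $[-1,1]$.

Symmetrization, the maximal inequality for finitely many Rademacher sums, and the bounded differences inequality now bound the largest deviation by
$$O\left(\sqrt{\frac{D\log(em/D)+\log(2/\delta)}m}\right)$$
with probability at least $1-\delta/2$. This is at most $\beta/4$ once $m\ge C\beta^{-2}(nr\log(1/\beta)+\log(1/\delta))$. Since $\beta=\Theta(\varepsilon^8/r^4)$, the assumed sample size suffices. ∎

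### B.3 Proof of Lemma 5.6

Fix a user and omit her index. Put $e_i=|\widehat M_i-M^*_i|$. By (1), the difference $P(i,j)-P(i',j)$ does not change sign as $j$ varies. Hence
$$\mathbb E_j|P(i,j)-P(i',j)|=|M^*_i-M^*_{i'}|. \tag{8}$$

*Rankings.* If the pair $(i,j)$ is counted in $\mathcal L$, monotonicity gives $(\widehat M_i-\widehat M_j)(M^*_i-M^*_j)\le0$. It follows that $|M^*_i-M^*_j|\le2\max(e_i,e_j)$. So $j\in J_i$ or $i\in J_j$, where
$$J_i=\{j:|M^*_j-M^*_i|\le2e_i\}.$$

Let $i^-$ and $i^+$ have the least and greatest utility in $J_i$. For $j\in J_i$, both $P(i,j)$ and $P(j,j)=1/2$ lie between $P(i^-,j)$ and $P(i^+,j)$. By (8),
$$\mathbb E_j\big[|2P(i,j)-1|\,\mathbf 1\{j\in J_i\}\big]\le2(M^*_{i^+}-M^*_{i^-})\le8e_i.$$
The case $i\in J_j$ is symmetric. Averaging over items and users gives $\mathcal L\le16\alpha$.

*Choice probabilities.* Given $(i,j)$, draw $(i',j')$ independently from the same cell. By Jensen's inequality,
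$$\mathbb E|P-\overline P|\le\mathbb E|P(i,j)-P(i',j)|+\mathbb E|P(i',j)-P(i',j')|.$$
The cells are product sets. Thus $j\sim\nu$ is independent of $(i,i')$, and $i'\sim\nu$ is independent of $(j,j')$. By (1) and (8), each term on the right equals $\mathbb E|M^*_i-M^*_{i'}|$, which is at most $\alpha+2\mathbb Ee_i$. Averaging over users gives $6\alpha$. ∎

## Appendix C: A Lower Bound for the Replica Correlation

This section proves Lemma 5.5.

### C.1 Constructing the Kernels

Let $\mathcal G=\{\eta/2,3\eta/2,\dots,1-\eta/2\}$, a grid of $1/\eta$ levels. Fix $q\in\mathcal G$ and a row $a$. Divide the columns into three groups:
$$F(a,b)<q-\eta,\qquad|F(a,b)-q|\le\eta,\qquad F(a,b)>q+\eta.$$
Every value $\langle U_a,V_b\rangle$ in an earlier group is strictly smaller than every value in a later group. Since $\mathcal B$ is finite, some increasing affine function $z_q(a,b)$ of $\langle U_a,V_b\rangle$ satisfies, on the three groups respectively,
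$$z_q\le-1,\qquad|z_q|\le1,\qquad z_q\ge1. \tag{9}$$
We may write $z_q(a,b)=\langle v_{q,a},v'_b\rangle$, with $v_{q,a}\in\mathbb R^{r+1}$ and $v'_b=(V_b,1)$.

Apply Lemma A.1 to $\pi$ and $(v_{q,a})_a$, obtaining $\omega_q,\Sigma_q,\Phi_q$. Apply it to $\rho$ and $(v'_b)_b$, obtaining $\omega',\Sigma',\Psi$. Define
$$\kappa_\pi(a,a')=\frac\eta\Lambda\sum_{q\in\mathcal G}\langle\Phi_q(a),\Phi_q(a')\rangle,\qquad\kappa'_\rho(b,b')=\frac1\Lambda\langle\Psi(b),\Psi(b')\rangle.$$
Both kernels take values in $[-1,1]$, and neither depends on the other side's distribution. By independence, the expectation in Lemma 5.5 equals
$$\frac\eta{\Lambda^2}\sum_{q\in\mathcal G}\|G_q\|_F^2,\qquad\text{where }G_q=\mathbb E\big[d(a,b)\,\Phi_q(a)\Psi(b)^T\big]. \tag{10}$$
In particular, it is always nonnegative.

### C.2 A Pointwise Inequality

Now suppose $\mathbb E|d|\ge8\eta$. Choose $q\in\mathcal G$ with $|q-F(\pi,\rho)|\le\eta/2$, and write $z=z_q$. We claim that, for all $(a,b)$,
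$$d\,z\ge\frac{|d|}2+\frac{\eta|z|}4-\frac{5\eta}2. \tag{11}$$

In the two outer groups, $d$ and $z$ have the same sign, with $|z|\ge1$ and $|d|\ge\eta/2$. So $dz$ is at least both $|d|$ and $\eta|z|/2$, and hence at least their average.

In the middle group, $|d|\le3\eta/2$ and $|z|\le1$. The left side of (11) is then at least $-3\eta/2$, and the right side is at most $-3\eta/2$. This proves the claim.

### C.3 Completing the Proof of Lemma 5.5

Let $\omega(a,b)=\omega_{q,a}\omega'_b$ and $Y=\omega z$. We have $0\le\omega\le1$, $\mathbb E(1-\omega)\le2\eta$ and $|d|\le1$. Therefore $\mathbb E[\omega|d|]\ge6\eta$. Multiplying (11) by $\omega$ and averaging gives
$$\mathbb E[dY]\ge\frac\eta2+\frac\eta4\,\mathbb E|Y|. \tag{12}$$

Put $A=\Sigma_q^{1/2}\Sigma'^{1/2}$, so that $Y=\Phi_q(a)^TA\,\Psi(b)$. By (12), $A\ne0$. Since $a$ and $b$ are independent,
$$\mathbb EY^2=\operatorname{tr}(\Sigma_q\Sigma')=\|A\|_F^2.$$
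Also $|Y|\le\Lambda\|A\|_F$ everywhere. These two facts give $\mathbb E|Y|\ge\|A\|_F/\Lambda$. Consequently,
$$\|A\|_F\|G_q\|_F\ge\operatorname{tr}(A^TG_q)=\mathbb E[dY]\ge\frac{\eta\|A\|_F}{4\Lambda}.$$

The scale $\|A\|_F$ cancels, which is why no bound on the utilities is needed. We obtain $\|G_q\|_F\ge\eta/(4\Lambda)$, so (10) is at least
$$\frac{\eta^3}{16\Lambda^4}=\frac{\eta^7}{16(r+1)^4}.\qquad∎$$

## Appendix D: Progress in One Round

### D.1 Proof of Lemma 5.3

If $\mathrm{spr}\le9\eta$, unsettled beliefs have $\|F^*-p\|_1>10\eta$. Then
$$\Gamma(h^{(1)})=\|F^*-p\|_1-\mathrm{spr}>\eta\ge\beta,$$
whatever the replica.

Suppose instead that $\mathrm{spr}>9\eta$. Since $|d_{ui}|\le1$, the pairs $(u,i)$ with $\mathbb E_{a,b}|d_{ui}|\ge8\eta$ have probability mass at least $\eta$. Consider the following function of the replica:
$$Z=\mathbb E_{ui}\,\mathbb E_{a\sim\pi_u,b\sim\rho_i}\big[\tau_{ui}\,d_{ui}(a,b)\,\kappa_{\pi_u}(a,a'_u)\,\kappa'_{\rho_i}(b,b'_i)\big].$$
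Because $\tau_{ui}=d_{ui}(a'_u,b'_i)$, Lemma 5.5 gives $\mathbb EZ\ge\gamma$. Since $Z\le1$, we have $Z\ge\gamma/2$ with probability at least $\gamma/2$. Fix such a replica.

The number $Z$ is the bilinear form of $N$ evaluated at two vectors with entries in $[-1,1]$. By (2),
$$\mathbb E_{ui}h^{(2)}_{ui}(\pi_u,\rho_i)=\phi^TN\psi\ge c_0\gamma/2.$$
If $|\Gamma(h^{(2)})|\ge\beta$, we are done. Otherwise, define
$$R(v,v')=\mathbb E_{ui}\big[\tau_{ui}(F^*_{ui}-p_{ui})v_uv'_i\big].$$
The sign vectors $v_u=\phi_u(a^*_u)$ and $v'_i=\psi_i(b^*_i)$ then satisfy
$$R(v,v')=\mathbb E_{ui}h^{(2)}_{ui}(a^*_u,b^*_i)\ge c_0\gamma/2-\beta. \tag{13}$$

Expand $(F'-p)(w-p)$ into four terms, each of which is covered by Lemma 5.2. Together with $\|F^*-M^*\|_1\le\beta$, regularity gives
$$|v^T\widehat Nv'-R(v,v')|\le2\beta\quad\text{for all sign vectors }v,v'. \tag{14}$$
By (2), (13) and (14), the vectors computed in Step 2 satisfy
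$$s^T\widehat Ns'\ge c_0(c_0\gamma/2-3\beta)\ge3\beta.$$
Finally, $d_{ui}(\pi_u,\rho_i)=0$, so $\Gamma(h^{(3)})=R(s,s')$. By (14), this is at least $\beta$. ∎

### D.2 Proof of Lemma 5.4

Each function $g$ in Step 4 has mean zero under the belief it updates, and $|g|\le2$. The beliefs therefore remain strictly positive probability distributions.

Let $\bar g$ denote $\mathbb E_ug_u(a^*_u)$ for a user update and $\mathbb E_ig_i(b^*_i)$ for an item update. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the potential falls by at least $\beta\bar g/32-\beta^2/256$. It suffices to show that $\bar g\ge\beta/4$ with the stated probability.

Split the gap as
$$\Gamma(h)=\mathbb E_{uj}\big[h_{uj}(a^*_u,b^*_j)-h_{uj}(\pi_u,b^*_j)\big]+\mathbb E_{ui}\big[h_{ui}(\pi_u,b^*_i)-h_{ui}(\pi_u,\rho_i)\big].$$
The second term is $\bar g$ for the item update. If it is at least $\beta/2$, we succeed with probability at least $1/2$.

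Otherwise the first term is at least $\beta/2$. Conditional on $j$, its value is at most $2$. That conditional value is therefore at least $\beta/4$ with probability at least $\beta/8$ over $j\sim\nu$. The algorithm selects the user update, such an item $j$, and the type $b=b^*_j$ with probability at least $\frac12\cdot\frac\beta8\cdot\frac1K$. On this event $\bar g\ge\beta/4$. ∎

## Appendix E: Proof of Main Result

### E.1 Proof of Theorem 4.2

Condition on a regular sample, and consider a trial that picks the table of Lemma 5.1. All three tests take values in $[-1,1]$. By Lemmas 5.3 and 5.4, a round that starts from unsettled beliefs lowers $\Xi$ by at least $\beta^2/256$ with conditional probability at least
$$\frac\gamma2\cdot\frac16\cdot\frac\beta{16K}=\varpi.$$
So with probability at least $\varpi^T$, each of the $T$ rounds either starts from settled beliefs or achieves this decrease. Since $T\beta^2/256>2\log K$, they cannot all achieve the decrease. Hence some round starts from settled beliefs with probability at least $\varpi^T$.

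In the first such round, conditional on the past, the new candidate satisfies
$$\mathbb E\|F'-M^*\|_1\le\mathrm{spr}+\|p-F^*\|_1+\beta\le20\eta.$$
By Markov's inequality, $\|F'-M^*\|_2^2\le\|F'-M^*\|_1\le40\eta$ with probability at least $1/2$. Each trial thus records such a candidate with probability at least $\varpi^T/(2|\mathcal F|)$. Some trial does so with probability at least $1-\delta/2$.

By regularity, for every candidate $F'$, the sample mean of $(F'_{ui})^2-2wF'_{ui}$ is within $\beta$ of $\|F'-M^*\|_2^2-\|M^*\|_2^2$. The selected candidate therefore satisfies
$$\|\widehat M-M^*\|_2^2\le40\eta+2\beta\le42\eta\le\varepsilon.$$
The sample is irregular with probability at most $\delta/2$, so the total failure probability is at most $\delta$.

For the running time, there are $2^{\mathrm{poly}(r/\varepsilon)}\log(2/\delta)$ rounds in all. Each takes time polynomial in $m$, $K$ and the bit length of the beliefs. The rounds use only the table entries, which are multiples of $1/L$, and never the features. Given the computed signs, an update is a polynomial of bounded degree in the current beliefs. The bit length of a common denominator therefore stays below $2^{O(T)}\mathrm{poly}(n,r/\varepsilon)$, which gives the stated bound. ∎

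### E.2 Proof of Theorem 4.1

Put $\alpha=\varepsilon/16$. Apply Theorem 4.2 to half of the data, with the matrix (3), accuracy $\alpha^2$ and failure probability $\delta/2$. On success, $\|\widehat M-M^*\|_1\le\alpha$. Lemma 5.6 then gives $\mathcal L(\widehat U\widehat V^T)\le\varepsilon$.

Let $m'$ be the size of the other half. For each cell $c$ of Lemma 5.6 with positive probability, let $m_c$ count the observations in this half that fall in $c$ and have $w=1$. Set $\widehat P=\min\{1,m_c/(m'\Pr(c))\}$ on $c$. Then
$$\mathbb E_{uij}|\widehat P-\overline P|\le\sum_c\Big|\frac{m_c}{m'}-\Pr(c,\,w=1)\Big|.$$

There are at most $n_1(1/\alpha+1)^2$ cells. Write the sum as a maximum over choices of one sign per cell, and apply Hoeffding's inequality to each choice. The sum exceeds $\alpha$ with probability at most
$$2^{n_1(1/\alpha+1)^2}e^{-m'\alpha^2/2}\le\delta/2.$$
Lemma 5.6 now gives $\mathbb E_{uij}|\widehat P-P|\le7\alpha\le\varepsilon$. ∎

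## Appendix F: Proofs for Section 6

### F.1 Proof of Proposition 6.1

It is NP-hard to decide whether a given list of strict rankings is induced by a utility matrix of rank at most two (Lienkaemper, 2023, Theorem 4). Given such a list, simulate uniformly sampled deterministic comparisons. Run the learner, within its time bound, with $\varepsilon=1/(3n_1n_2^2)$. Accept if its output reproduces every ranking.

A negative instance is never accepted. On a positive instance, one misordered or tied pair of distinct items already has loss greater than $\varepsilon$, so we accept with probability at least $2/3$. This places an NP-hard problem in RP. ∎

### F.2 Proof of Proposition 6.2

*The instances.* Let $J$ be the $4\times4$ all-ones matrix, and put $k=4^\ell=r^{\log_34}$. The Hadamard matrix $H=(J-2I)^{\otimes\ell}$ has the same signs as $(J-4I)^{\otimes\ell}$, which has rank $r$. This representation is known; see Forster et al. (2001).

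Take $h=n/3$ users and $2h$ items. Give each user, and each of the first $h$ items, an independent uniform type in $[k]$ and an independent uniform sign. Denote these by $(a_u,\sigma_u)$ and $(b_i,\sigma'_i)$. For $i\le h$, set
$$x^*_{ui}=\sigma_u\sigma'_i\,(J-4I)^{\otimes\ell}(a_u,b_i),\qquad x^*_{u,i+h}=-x^*_{ui}.$$
Let $S=\operatorname{sign}X^*$ and $P_u(i,j)=1/2+(S_{ui}-S_{uj})/8$. Condition (1) holds. Each row of $S$ is balanced, so the optimal prediction is correct with probability $5/8$.

*Reduction to moments.* Let $D=o(n)$ bound the degree of $f$. Expand $f$ in products of the variables $2w_1-1,\dots,2w_m-1$. Given the triples, these products are orthonormal under $\mathbb E_0$. The Cauchy–Schwarz inequality yields
$$(\mathbb E_1f)^2\le\mathbb E_0f^2\cdot\sum_{t\le D}\binom mt\mathbb E\Omega^t,\qquad\Omega=\mathbb E_{uij}\big[(2P-1)(2\widetilde P-1)\big],$$
where tildes denote an independent instance. Because the rows are balanced,
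$$\Omega=\frac18\,\mathbb E_{ui}\big[S_{ui}\widetilde S_{ui}\big]=\frac{g^T(H\otimes H)g'}{8h^2}.$$
Here $g=\sum_u\sigma_u\tilde\sigma_u\,e_{(a_u,\tilde a_u)}\in\mathbb R^{k^2}$, where $e_{(\cdot)}$ denotes a coordinate vector, and $g'$ is the analogous independent vector for the first $h$ items. The odd moments of $\Omega$ vanish.

*Bounding the even moments.* Let $Z$ be the largest number of users that share a pair of types $(a_u,\tilde a_u)$. We have $Z\le h$, and Chernoff's bound gives $\Pr(Z>2h/k^2)\le k^2e^{-h/(3k^2)}$. Since $k$ is fixed and $D=o(h)$, it follows that
$$\mathbb EZ^{t/2}\le2(2h/k^2)^{t/2}\quad\text{for all }t\le D\text{ and all large }h.$$

Even moments of Rademacher sums are at most the corresponding Gaussian moments. Conditioning on the types, we get $\mathbb E\langle g,v\rangle^t\le\mathbb EZ^{t/2}\cdot\mathbb E\langle G,v\rangle^t$ for every fixed $v$ and even $t$, where $G$ is standard Gaussian in $\mathbb R^{k^2}$. Apply this first to $g$ and then to $g'$. Since $(H\otimes H)/k$ is orthogonal,
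$$\mathbb E\Omega^t\le4(4hk)^{-t}\,\mathbb E\langle G,G'\rangle^t,$$
where $G'$ is an independent copy of $G$. Finally, $m\le3hk$, so
$$\sum_{t\le D}\binom mt\mathbb E\Omega^t\le4\,\mathbb E\exp\Big(\tfrac34\langle G,G'\rangle\Big)=4\,(16/7)^{k^2/2}.$$
This bound depends only on $r$. ∎
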